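# A SHORT PROOF OF BERGER'S MINIMAX THEOREMS FOR LOCATION VECTORS

Claude

*Autonomous unpublished manuscript*

Let $X$ have density $f((x-\theta)^\top\Sigma^{-1}(x-\theta))$ on $R^p$, $p\ge3$, with $\Sigma$ known and second moments finite, and let $\theta$ be estimated under a known positive definite quadratic loss. Berger (1975) found classes of minimax estimators when either (i) the density is a normal scale mixture with a finite inverse second moment, or (ii) $\int_s^\infty f\ge cf(s)$ for some $c>0$. Both theorems are derived here from two elementary inequalities, without conditioning on a mixing variable or differentiating the estimator. The same argument allows the mixture assumption in (i) to be weakened to: $f$ is positive and $\int_s^\infty f/f(s)$ is nondecreasing.

*AMS subject classifications.* Primary 62C20; Secondary 62H12.

*Key words and phrases.* Minimax estimators, quadratic loss, normal mixtures, elliptical symmetry.

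**1. Introduction.** Baranchik (1970) gave a class of minimax estimators of a normal mean, indexed by a nondecreasing function $r$. Strawderman (1974) obtained such a class for spherical scale mixtures of normal densities. Berger (1975) treated an arbitrary scale matrix and quadratic loss in two main theorems: his Theorem 1 for normal mixtures, and his Theorem 3 for densities with flat tails. Both are proved below in full, under the same numbers.

Theorem 1 is the harder of the two. The earlier proofs known to me, including those for the spherical case, share one plan. One conditions on the mixing scale $\sigma$ and applies the normal integration by parts formula (Stein (1981)). One then proves that $\sigma^2$ times the conditional mean of the shrinkage factor is nondecreasing in $\sigma$. Finally, one applies the covariance inequality and expresses the bound on $r$ through the mixing distribution. The monotonicity step is the main difficulty. Berger handles it by differentiating in $\sigma$, integrating by parts a second time and reflecting. Shorter versions appeal to the stochastic ordering of noncentral chi-square laws or to the theorem of Anderson (1955). See Brandwein and Strawderman (2012, Section 3) and Marchand and Strawderman (2019, proof of Theorem 3.3).

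The present proof has no conditioning and no such monotonicity step. Section 2 gives a lower and an upper bound for the cross term in the risk, with $f$ replaced by a general weight. Section 3 writes $f=(f+v)-v$ for an explicit $v\ge0$, applies the lower bound to $f+v$ and the upper bound to $v$, and subtracts. The terms in $v$ cancel, leaving Theorem 1. The only sign to be checked is that of $v$, a function of one variable which involves neither $\theta$ nor $r$. Section 4 obtains Theorem 3 from the lower bound alone.

The two bounds have antecedents. For the weight $f$, the lower bound is the inequality behind Berger's Theorem 3. It is proved here along rays from the origin, which covers nonsmooth $r$ directly; Hwang and Casella (1984) used polar coordinates about the origin for confidence sets. The upper bound uses a coordinate reflection, a device found in Berger's (3.6)–(3.7); see also Xu (1997) on sign invariance. What I believe to be new is the function $v$ and the use of the two bounds with different weights.

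Because the mixture plays so small a part, the argument also covers positive $f$ for which $\int_s^\infty f/f(s)$ is nondecreasing, under the same conditions on the moments and on $r$ (Theorem 2). For spherical densities of this class, Bock (1985) obtained the same bound on $r$ when $p\ge4$; see the table in Maruyama and Takemura (2008). Theorem 2 allows $p=3$ and an arbitrary scale matrix and quadratic loss. It is not needed for the other two theorems.

**2. Preliminaries.** A linear change of variables makes the loss matrix the identity and $\Sigma$ diagonal, with entries $A_i>0$. As in Berger (1975), we work in these coordinates and write
$$|x|_1^2=\sum x_i^2,\qquad |x|_2^2=\sum x_i^2/A_i,\qquad |x|_3^2=\sum x_i^2/A_i^2 .$$
Throughout, $p\ge3$, $X$ has density $f(|x-\theta|_2^2)$, and $E_0|X|_1^2<\infty$. The risk is $R(\delta,\theta)=E_\theta|\delta(X)-\theta|_1^2$. The estimators are
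$$\delta_i(X)=\left(1-\frac{r(|X|_3^2)}{|X|_3^2A_i}\right)X_i ,\tag{2.1}$$
where $r$ is nonnegative, bounded and nondecreasing.

Like Berger, we use the classical fact that $X$ is minimax under quadratic loss in a location family with centered errors and finite second moments (see Kiefer (1957)). It is therefore enough to show that $\Delta(\theta)=E_0|X|_1^2-R(\delta,\theta)\ge0$. Since $R(\delta,\theta)=E_0|\delta(X+\theta)-\theta|_1^2$ and $\delta$ is continuous almost everywhere, Fatou's lemma gives $R(\delta,0)\le\liminf_{\theta\to0}R(\delta,\theta)$. So we may fix $\theta\ne0$.

Put $a=(p-2)/2$, and define the following functions of $x$:
$$H=\frac{r(|x|_3^2)}{|x|_3^2},\qquad S=|x-\theta|_2^2,\qquad T=\sum\frac{x_i(x_i-\theta_i)}{A_i}=S+\sum\frac{\theta_i(x_i-\theta_i)}{A_i}.$$
Expanding the square gives $\Delta(\theta)=E_\theta[H(2T-r(|X|_3^2))]$. Hence, if $r\le2\beta$ for a constant $\beta>0$, it suffices to prove
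$$\beta\,E_\theta H\le E_\theta[HT]<\infty .\tag{2.2}$$

In polar coordinates, $\int w(S)\,dx$ is a fixed multiple of $\int_0^\infty s^aw(s)\,ds$. Call a measurable $w\ge0$ on $(0,\infty)$ a *weight* if it is bounded on compact sets and $\int_0^\infty s^{a+1/2}w(s)\,ds<\infty$. Thus $f$ is a weight whenever it is bounded on compact subsets of $(0,\infty)$. Write
$$\bar w(s)=\int_s^\infty w(u)\,du .$$
For a weight, $s^a\bar w(s)\to0$ as $s\to\infty$. Also, $H(S^{1/2}+S)w(S)$ is integrable over $R^p$, being $O(|x|_2^{-2})$ near the origin and $O(S^{1/2}w(S))$ elsewhere. So the integrals against $w(S)$ below converge absolutely.

LEMMA 1. *For every weight $w$,*
$$\int HT\,w(S)\,dx\ \ge\ a\int H\,\bar w(S)\,dx .$$

PROOF. Consider a ray $x=te$, $t>0$, which misses $\theta$. Along it, $T=\frac t2\,dS/dt$, and $\rho(t)=t^2H$ is nonnegative, bounded and nondecreasing. The function $\psi(t)=\frac12t^{p-2}\bar w(S)$ is nonnegative, is Lipschitz on bounded intervals, and tends to $0$ at infinity. For almost every $t$,
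$$H\,[a\bar w(S)-Tw(S)]\,t^{p-1}=\rho(t)\psi'(t).$$
By the second mean value theorem for integrals, for each $L>0$ there is $\xi\in[0,L]$ with
$$\int_0^L\rho\,\psi'\,dt=\rho(L)[\psi(L)-\psi(\xi)]\le\rho(L)\psi(L).$$
The right side tends to $0$. Let $L\to\infty$ and integrate over the directions $e$. □

LEMMA 2. *If $r(y)/y$ is nonincreasing, then for every weight $w$,*
$$\int HT\,w(S)\,dx\ \le\ \int HS\,w(S)\,dx .$$

PROOF. Fix $i$, and pair the points which have $x_i=\theta_i\pm z$ and agree in the other coordinates. The two points have the same $S$ and opposite values of $\theta_i(x_i-\theta_i)$. The one where this value is positive has the larger $x_i^2$, so $H$ is no larger there. Hence $\int H\,\theta_i(x_i-\theta_i)\,w(S)\,dx\le0$. Divide by $A_i$ and sum over $i$. □

**3. Minimaxity under normal mixtures.** Consider
$$f(s)=\int_0^\infty(2\pi\sigma^2)^{-p/2}\Big(\prod A_i^{-1/2}\Big)e^{-s/(2\sigma^2)}\,dF(\sigma),\tag{3.1}$$
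with $F$ a distribution function on $(0,\infty)$.

THEOREM 1 (Berger). *Suppose that $p\ge3$, that $f$ has the form* (3.1), *and that $E_0|X|_1^2$ and $E_0|X|_1^{-2}$ are finite. The estimator* (2.1) *is minimax provided*

(i) *$r(y)$ is nondecreasing,*

(ii) *$r(y)/y$ is nonincreasing, and*

(iii) *$0\le r\le2/E_0|X|_2^{-2}$.*

COMMENT. By Bernstein's theorem, a completely monotonic function on $(0,\infty)$ is the Laplace transform of a measure on $[0,\infty)$ (Feller (1971), Section XIII.4). For a density this measure has no mass at $0$, so (3.1) includes every completely monotonic $f$.

PROOF OF THEOREM 1. The function (3.1) is positive and smooth, and decreases to $0$. The Cauchy–Schwarz inequality gives $(f')^2\le ff''$, so $f'/f$ is nondecreasing. Nothing else about (3.1) is used.

Put $\beta=1/E_0|X|_2^{-2}$, so that $\int_0^\infty u^af\,du=\beta\int_0^\infty u^{a-1}f\,du$, and define
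$$v(s)=s^{-a-1}\int_s^\infty u^a\,[af(u)+\beta f'(u)]\,du .\tag{3.2}$$
By Fubini's theorem, $\int_0^\infty u^af'\,du=-a\int_0^\infty u^{a-1}f\,du$, so the integrand in (3.2) has integral zero over $(0,\infty)$. It has the sign of the nondecreasing function $a+\beta f'/f$. Therefore $v\ge0$. Dropping the negative term $\beta f'$ gives $\int_0^\infty s^{a+1/2}v\,ds\le2a\int_0^\infty u^{a+1/2}f\,du<\infty$, so $v$ is a weight.

By (3.2), the function $\beta f(s)+sv(s)$ has derivative $-a(f+v)$ and vanishes at infinity. That is,
$$a\,[\bar f(s)+\bar v(s)]=\beta f(s)+sv(s).\tag{3.3}$$
Now apply Lemma 1 to $f+v$ and Lemma 2 to $v$:
$$\begin{aligned}E_\theta[HT]&=\int HT\,[f(S)+v(S)]\,dx-\int HT\,v(S)\,dx\\&\ge\int H\,[\beta f(S)+Sv(S)]\,dx-\int HS\,v(S)\,dx\ =\ \beta\,E_\theta H .\end{aligned}\tag{3.4}$$
This is (2.2). □

The calculation (3.4) requires only that $f$ and $v$ be weights satisfying (3.3). This gives the following extension.

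THEOREM 2. *Theorem* 1 *remains true, with its other assumptions unchanged, if* (3.1) *is replaced by the condition that $f$ is positive and $\bar f/f$ is nondecreasing on $(0,\infty)$.*

PROOF. The function $f=\bar f\cdot(f/\bar f)$ is nonincreasing, and so is a weight. With $\beta$ as before, put $k=a\bar f-\beta f$. Fubini's theorem gives $\int_0^\infty u^{a-1}k\,du=0$, so $v$ may be defined by either of the expressions
$$s^{a+1}v(s)=s^ak(s)+a\int_s^\infty u^{a-1}k(u)\,du=a\int_0^su^{a-1}[k(s)-k(u)]\,du .\tag{3.5}$$
If $k(s)\ge0$, then $k\ge0$ on $[s,\infty)$, and the first expression is nonnegative. If $k(s)<0$, then on $(0,s]$ the function $-k=\bar f\cdot(\beta f/\bar f-a)$ is a product of positive nonincreasing functions, and the second expression is nonnegative. Thus $v\ge0$. By the first expression, $v$ is bounded on compact sets and
$$\int_0^\infty s^{a+1/2}v\,ds\le(1+2a)\int_0^\infty s^{a-1/2}|k|\,ds<\infty ,$$
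so $v$ is a weight.

Finally, $s^{-a}\int_s^\infty u^{a-1}k\,du$ is locally absolutely continuous, has derivative $-v$ almost everywhere, and vanishes at infinity. It therefore equals $\bar v(s)$. Hence (3.5) reads $sv=k+a\bar v$, which is (3.3), and (3.4) applies. □

For Berger's three examples of mixtures, (3.2) can be evaluated in closed form. Below, $C$ is a normalizing constant.

EXAMPLE 1. For the normal density, $f(s)=Ce^{-s/2}$, one has $\beta=p-2$ and $v=0$. Lemma 2, and with it condition (ii), is then not needed.

EXAMPLE 2. For $f(s)=C\exp(-s^{1/2})$, one has $\beta=(p-1)(p-2)$ and $v(s)=(p-2)s^{-1/2}f(s)$.

EXAMPLE 3. For $f(s)=C(1+s)^{-m}$ with $m>1+p/2$, one has $\beta=(p-2)/(2m-p)$ and $v=\beta f$.

**4. Minimaxity under densities with flat tails.** In this section $f$ need not be monotone, and no condition is placed on $r(y)/y$.

THEOREM 3 (Berger). *Suppose that $p\ge3$, that $E_0|X|_1^2<\infty$, and that for some $c>0$,*
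$$\bar f(s)\ge cf(s)\quad\text{for almost every }s>0.\tag{4.1}$$
*If $r$ is nondecreasing and $0\le r\le c(p-2)$, then the estimator* (2.1) *is minimax.*

COMMENT. Berger assumes that $f$ is continuous almost everywhere, and takes $c$ to be the infimum of $\bar f/f$ over the continuity points at which $f>0$. This gives (4.1). His further assumption that $E_0|X|_1^{-2}<\infty$ is not used.

PROOF OF THEOREM 3. Set $f=0$ on the null set where (4.1) fails. Then $f\le\bar f/c$ everywhere, so $f$ is a weight. Lemma 1 gives
$$E_\theta[HT]\ge a\int H\bar f(S)\,dx\ge ac\,E_\theta H,$$
which is (2.2) with $2\beta=c(p-2)$. □

EXAMPLE 4. Berger's exponential tail condition is a special case of (4.1). Suppose that $f$ is bounded, and that $f(s)e^{\alpha s}$ is positive and nondecreasing for $s>K$, where $\alpha,K>0$. For $s>K$,
$$\bar f(s)\ge f(s)\int_s^\infty e^{-\alpha(u-s)}\,du=f(s)/\alpha ,$$
while $\bar f(s)\ge\bar f(K)>0$ for $s\le K$. So (4.1) holds with $c=\min\{1/\alpha,\ \bar f(K)/\sup f\}$.

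It remains to compare the two sections. Multiplying (4.1) by $2as^{a-1}$ and integrating gives $c(p-2)\le2/E_0|X|_2^{-2}$. Thus, when both apply, the bound on $r$ in Theorem 1 is at least as large as that in Theorem 3. The gain comes from the weight $v$, at the cost of condition (ii).

REFERENCES

[1] ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[3] BERGER, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3** 1318–1328.

[4] BOCK, M. E. (1985). Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions. *J. Multivariate Anal.* **17** 127–147.

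[5] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27** 11–23.

[6] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[7] HWANG, J. T. and CASELLA, G. (1984). Improved set estimators for a multivariate normal mean. *Statist. Decisions* Suppl. **1** 3–16.

[8] KIEFER, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

[9] MARCHAND, É. and STRAWDERMAN, W. E. (2019). On shrinkage estimation for balanced loss functions. arXiv:1904.03171.

[10] MARUYAMA, Y. and TAKEMURA, A. (2008). Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family. *J. Multivariate Anal.* **99** 50–73.

[11] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

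[12] STRAWDERMAN, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4** 255–264.

[13] XU, J.-L. (1997). Simultaneous estimation of location parameters for sign-invariant distributions. *Ann. Statist.* **25** 2259–2272.
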